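# A Short Proof of the Moré–Trangenstein Theorem on Powell's Hybrid Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Trangenstein proved that Powell's hybrid method converges R-superlinearly, provided that the iterates tend to a point with nonsingular Jacobian, the corrections tend to zero, and the Jacobian approximations are consistent. We give a short proof of this theorem. One inequality, checked at the vertices of a triangle, yields the success of the steps, the vanishing of the residual, and the rate. No global convergence theorem is used. We also prove directly that Broyden's update is consistent when the search directions are uniformly linearly independent.

**1. Introduction.** Let $F$ be a continuously differentiable mapping from an open set $D\subset R^n$ into $R^n$. Powell's [13] hybrid method for $F(x)=0$ combines a bound on the length of each step with an approximation to the Jacobian, usually that of Broyden [2].

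The main nonlinear result of Moré and Trangenstein [9, Theorem 4.3] concerns the rate of this method. Assume that the iterates $x_k$ converge to $x^*\in D$, that the corrections converge to zero, that $F'(x^*)$ is nonsingular, and that the Jacobian approximations satisfy the consistency condition (3.4) below. Then $F(x^*)=0$ and the convergence is R-superlinear, that is, $\|x_k-x^*\|^{1/k}\to0$. Our purpose is to give a simpler proof under the same hypotheses.

The proof in [9] has three stages. It obtains $F(x^*)=0$ from a stationarity theorem, which in turn depends on Powell's global convergence theorem. It then shows that the steps are eventually successful, by estimating both the decrease and the error of a quadratic model in terms of the gradient and the step-bound. A further estimate gives the rate. The first of these estimates is now called the Cauchy decrease condition. It remains the usual basis for such results; see [3], [10] and, for a recent treatment in unconstrained minimization, [15].

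We replace all three stages by the single inequality (3.6). It rests on the observation that the length of a step is at most a constant times the decrease it produces in the norm of the linearized residual. This property defines a convex set of steps, so it need only be checked at the corners of Powell's path.

The closest earlier work is that of Eisenstat and Walker [5] on inexact Newton methods. The use of unsquared residuals, and of a bound on the step by the predicted decrease, is taken from them. Pawlowski, Simonis, Walker and Shadid [12] treat dogleg steps in the inexact Newton setting. Those papers use the true Jacobian, and we claim no priority for bounds of this type. What we offer is the short verification in Lemma 3.1 and the derivation of the whole theorem from it.

Section 2 recalls Broyden's update and the other convergence theorem of [9], for nonsingular linear systems. The original proof of that theorem is already very short, and we only condense it. Section 3 contains the main proof, and Section 4 verifies the consistency condition for Broyden's update. No result of [9] or [13] is assumed.

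Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.

**2. Broyden's Update and Linear Equations.** Given a nonzero correction $p_k$ at $x_k$, put $u_k=p_k/\|p_k\|$ and $y_k=F(x_k+p_k)-F(x_k)$. With Powell's [14] parameter $\theta_k$, Broyden's update is

$$
(2.1)\qquad J_{k+1}=J_k+\theta_k\frac{(y_k-J_kp_k)p_k^T}{\|p_k\|^2},\qquad |\theta_k-1|\le\hat\theta<1 .
$$

The parameter serves to keep $J_{k+1}$ nonsingular. Write $Q_k=I-\theta_ku_ku_k^T$ and $\kappa=1-\hat\theta^2$. Since $\theta_k(2-\theta_k)\ge\kappa$, expansion of the square gives

$$
(2.2)\qquad \|Q_kz\|^2\le\|z\|^2-\kappa\langle u_k,z\rangle^2,\qquad z\in R^n .
$$

THEOREM 2.1 [9, Theorem 3.2]. *Let $F(x)=Ax-b$ with $A$ nonsingular, and let $x^*=A^{-1}b$. From any $x_0$ and $J_0$, generate $p_k=-J_k^{-1}F(x_k)$ and $x_{k+1}=x_k+p_k$, where the matrices $J_k$ are nonsingular and satisfy (2.1). Then either the iteration stops at $x^*$, or $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

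*Proof.* With $e_k=x_k-x^*$ and $G_k=I-A^{-1}J_k$ we have $e_{k+1}=G_kp_k$ and $G_{k+1}=G_kQ_k$. Apply (2.2) to the rows of $G_k$ and sum over $k$ to get

$$
\kappa\sum_k\|e_{k+1}\|^2/\|p_k\|^2\le\|G_0\|_F^2 .
$$

Thus $\|e_{k+1}\|=o(\|p_k\|)$. Since $\|p_k\|\le\|e_{k+1}\|+\|e_k\|$, it follows that $\|e_{k+1}\|=o(\|e_k\|)$. ∎

This is the argument of [9], with the error matrix scaled by $A^{-1}$ as in [7]. See also [6, Chapter 7].

**3. Powell's Hybrid Method.** We describe the method in the generality of [9]. Iteration $k$ starts from a point $x_k$, a nonsingular matrix $J_k$ and a step-bound $\Delta_k>0$, and chooses a correction with $\|p_k\|\le\Delta_k$. The correction is *accepted*, and $x_{k+1}=x_k+p_k$, if $\|F(x_k+p_k)\|<\|F(x_k)\|$. Otherwise $x_{k+1}=x_k$. In particular, $\|F(x_k)\|$ never increases.

The segment from $x_k$ to $x_k+p_k$ is assumed to lie in $D$; in [9] this is arranged by a ceiling on $\Delta_k$. The method stops if it reaches a zero of $F$, so we suppose that $F(x_k)\ne0$ for all $k$.

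An iteration is either special or ordinary. In a *special* iteration $p_k$ is otherwise unrestricted and $\Delta_{k+1}=\Delta_k$. At most $n$ special iterations occur in succession.

An *ordinary* iteration uses the vectors

$$
(3.1)\qquad g_k=-J_k^TF(x_k),\qquad p_k^C=\frac{\|g_k\|^2}{\|J_kg_k\|^2}\,g_k,\qquad p_k^N=-J_k^{-1}F(x_k).
$$

If $\|p_k^N\|\le\Delta_k$ then $p_k=p_k^N$, and we speak of a *Newton* iteration. If not, $p_k$ is the first point of norm $\Delta_k$ on the broken line from $0$ through $p_k^C$ to $p_k^N$. Consequently,

$$
(3.2)\qquad p_k\in\operatorname{conv}\{0,p_k^C,p_k^N\},\quad\text{and either } p_k=p_k^N \text{ or } \|p_k\|=\Delta_k .
$$

Let $r_k(p)=\|F(x_k)+J_kp\|$, and fix $\rho\in(0,1)$. An ordinary iteration is *successful* if the actual decrease in $\|F\|^2$ is at least $\rho$ times the predicted decrease $r_k(0)^2-r_k(p_k)^2$. Equivalently,

$$
(3.3)\qquad \|F(x_k+p_k)\|^2\le(1-\rho)\,r_k(0)^2+\rho\,r_k(p_k)^2 .
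$$

In that case $\Delta_{k+1}\in[\Delta_k,\mu\Delta_k]$, and otherwise $\Delta_{k+1}\in[\rho_1\Delta_k,\rho_2\Delta_k]$. Here $\mu\ge1$ and $0<\rho_1\le\rho_2<1$.

Finally, the nonsingular matrices $J_k$ may be produced in any way that is *consistent*, in the sense that

$$
(3.4)\qquad
\begin{aligned}
&\text{(a) } \|J_k\|\le\gamma \text{ for some } \gamma \text{ and all } k;\\
&\text{(b) if } x_k\to x\in D \text{ and } p_k\to0, \text{ then } J_k\to F'(x).
\end{aligned}
$$

The following lemma is stated for one iteration, with the subscript omitted and with $f=F(x_k)\neq0$.

LEMMA 3.1. *If $\|J^{-1}\|\le\sigma$, then every $p$ in the triangle with vertices $0,p^C,p^N$ satisfies*

$$
(3.5)\qquad \|p\|\le2\sigma\,(\|f\|-\|f+Jp\|).
$$

*Proof.* The function $\|p\|+2\sigma\|f+Jp\|$ is convex, so it suffices to check the vertices. At $0$ there is equality. At $p^N$ we have $f+Jp^N=0$ and $\|p^N\|\le\sigma\|f\|$. At $p=p^C$, expansion of the square gives $\|f\|^2-\|f+Jp\|^2=\|g\|\,\|p\|$. Since $\|f\|\le\sigma\|g\|$ and $a^2-b^2\le2a(a-b)$,

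$$
\|f\|\,\|p\|\le\sigma(\|f\|^2-\|f+Jp\|^2)\le2\sigma\|f\|\,(\|f\|-\|f+Jp\|).\qquad∎
$$

An ordinary correction is nonzero, so the lemma shows that $r_k(p_k)<r_k(0)$. In particular, a successful correction is accepted.

THEOREM 3.2 [9, Theorem 4.3]. *Let $F$ be continuously differentiable on the open set $D$, and consider the hybrid method with matrices satisfying (3.4). Assume that $x_k\to x^*\in D$, that $p_k\to0$, and that $F'(x^*)$ is nonsingular. Then $F(x^*)=0$, and $\{x_k\}$ converges R-superlinearly to $x^*$. In fact, $\|x_{k+n+1}-x^*\|/\|x_k-x^*\|\to0$.*

*Proof.* By (3.4)(b), $J_k\to F'(x^*)$. Hence the norms $\|J_k^{-1}\|$ have a common bound $\sigma$, and

$$
t_k=2\sigma\max_{0\le\tau\le1}\|F'(x_k+\tau p_k)-J_k\|
$$

tends to zero. In an ordinary iteration, the mean value inequality and Lemma 3.1 give

$$
(3.6)\qquad \|F(x_k+p_k)\|\le r_k(p_k)+\frac{t_k}{2\sigma}\|p_k\|\le t_k\,r_k(0)+(1-t_k)\,r_k(p_k).
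$$

Once $t_k\le1-\rho$, the right side is at most $(1-\rho)r_k(0)+\rho\,r_k(p_k)$, and (3.3) follows from the convexity of the square. Thus all late ordinary iterations are successful, and $\Delta_k$ is eventually nondecreasing.

Since $p_k\to0$, (3.2) now forces $p_k=p_k^N$ in all late ordinary iterations. For these $r_k(p_k)=0$, and (3.6) reads

$$
\|F(x_{k+1})\|\le t_k\|F(x_k)\| .
$$

The residual never increases, and any $n+1$ consecutive iterations include an ordinary one. Therefore $\|F(x_{k+n+1})\|/\|F(x_k)\|\to0$, and in particular $F(x^*)=0$.

As $F'(x^*)$ is nonsingular, $\|F(x_k)\|$ and $\|x_k-x^*\|$ are eventually within constant factors of each other. Hence $\|x_{k+n+1}-x^*\|/\|x_k-x^*\|\to0$. Taking roots along each residue class modulo $n+1$ gives $\|x_k-x^*\|^{1/k}\to0$. ∎

The hypothesis $p_k\to0$ cannot be omitted; see [9, Example 4.4].

The stationarity theorem of [9] played no part in this proof. It has independent interest, since it assumes neither that $F'(x^*)$ is nonsingular nor that $p_k\to0$, and it too can be proved without Powell's theorem. The first paragraph of the following proof is taken, in substance, from [9].

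THEOREM 3.3 [9, Theorem 4.2]. *Let $F$ be continuously differentiable on the open set $D$, and consider the hybrid method with matrices satisfying (3.4). If $x_k\to x^*\in D$, then $F'(x^*)^TF(x^*)=0$.*

*Proof.* Suppose that $g=-F'(x^*)^TF(x^*)\ne0$. A successful Newton iteration multiplies $\|F\|^2$ by at most $1-\rho$, and $F(x^*)\neq0$, so there are only finitely many of them. Each later ordinary iteration either is unsuccessful or moves the iterate by exactly $\Delta_k$. For these iterations,

$$
\Delta_{k+1}\le\max\{\rho_2\Delta_k,\ \mu\|x_{k+1}-x_k\|\}.
$$

There are infinitely many ordinary iterations, and special ones leave $\Delta_k$ unchanged. Hence $\Delta_k\to0$, so that $p_k\to0$, $J_k\to F'(x^*)$ and $g_k\to g$.

Both $p_k^C$ and $p_k^N$ have norm at least $\|g_k\|/\gamma^2$. All late ordinary iterations therefore take $p_k=\Delta_kg_k/\|g_k\|$. For these steps the actual and the predicted decrease in $\|F\|^2$ are both $2\Delta_k(\|g\|+o(1))$. So these iterations are eventually successful, and $\Delta_k$ is eventually nondecreasing. This contradicts $\Delta_k\to0$. ∎

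**4. Uniform Linear Independence.** It remains to verify (3.4) for Broyden's update. Following Ortega and Rheinboldt [11], we call the unit vectors $u_k$ *uniformly linearly independent* if there are $\beta>0$, $m\ge n$ and $k_0$ such that

$$
(4.1)\qquad \max_{1\le j\le m}|\langle u_{k+j},z\rangle|\ge\beta\qquad\text{whenever } k\ge k_0 \text{ and } \|z\|=1 .
$$

The special iterations are there to enforce this condition, which the steps of Broyden's method need not satisfy by themselves [8].

In [9] the products of the matrices $Q_k$ are shown to be uniform contractions by a spanning lemma and a compactness argument. A direct estimate, of a kind familiar from the theory of persistent excitation in adaptive control [1], is shorter and gives the constant.

LEMMA 4.1. *If (4.1) holds and $|\theta_j-1|\le\hat\theta<1$ for all $j$, then for $k\ge k_0$,*

$$
\|Q_{k+1}\cdots Q_{k+m}\|\le\alpha,\qquad \alpha=\Bigl(1-\frac{\kappa\beta^2}{4m}\Bigr)^{1/2}<1 .
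$$

*Proof.* Renumber so that $k=0$. Given a unit vector $z_0$, put $z_j=Q_jz_{j-1}$ and $a_j=\langle u_j,z_{j-1}\rangle$. Then $z_0=z_{j-1}+\sum_{i<j}\theta_ia_iu_i$, so $|\langle u_j,z_0\rangle|\le2\sum_{i=1}^m|a_i|$ for $1\le j\le m$. By (4.1) and the Cauchy–Schwarz inequality, $\beta^2\le4m\sum_i a_i^2$. Now (2.2) gives

$$
\|z_m\|^2\le1-\kappa\sum_i a_i^2\le\alpha^2 .
$$

Since $z_m=(Q_1\cdots Q_m)^Tz_0$, the result follows. ∎

The next result is due to Powell [13]. We deduce it from the contraction in the same way as [9, Theorems 5.6 and 5.7].

THEOREM 4.2. *Let $F$ be continuously differentiable on the open set $D$, and suppose that the segments from $x_k$ to $x_k+p_k$ lie in $D$. Let $\{J_k\}$ satisfy (2.1), and assume (4.1). If $F'$ is bounded on the union of the segments, then $\{J_k\}$ is bounded. If $x_k\to x\in D$ and $p_k\to0$, then $J_k\to F'(x)$.*

*Proof.* For a fixed matrix $A$, let $E_k=J_k-A$ and $\epsilon_k=\max_{0\le\tau\le1}\|F'(x_k+\tau p_k)-A\|$. By (2.1),

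$$
E_{k+1}=E_kQ_k+\theta_k\frac{(y_k-Ap_k)p_k^T}{\|p_k\|^2},
$$

and the last term has norm at most $2\epsilon_k$. Since $\|Q_j\|\le1$, Lemma 4.1 gives

$$
\|E_{k+m+1}\|\le\alpha\|E_{k+1}\|+2\sum_{j=k+1}^{k+m}\epsilon_j,\qquad k\ge k_0 .
$$

Iterating this inequality yields

$$
\limsup_{k\to\infty}\|E_k\|\le\frac{2m}{1-\alpha}\,\limsup_{k\to\infty}\epsilon_k .
$$

Take $A=0$ for the first assertion and $A=F'(x)$ for the second. ∎

COROLLARY 4.3. *Let $F$ be continuously differentiable on the open set $D$. Suppose that the hybrid method uses nonsingular matrices satisfying (2.1), and that its corrections are nonzero with directions satisfying (4.1). If $x_k\to x^*\in D$, $p_k\to0$ and $F'(x^*)$ is nonsingular, then $F(x^*)=0$ and the convergence is R-superlinear.*

*Proof.* Theorem 4.2 gives $J_k\to F'(x^*)$. Hence (3.4) holds, and Theorem 3.2 applies. ∎

**5. Concluding Remarks.** The proof of Theorem 3.2 uses nothing about the ordinary corrections except (3.2). It therefore applies unchanged to other paths in the same triangle, such as the double dogleg of Dennis and Mei [4]. It also shows that, under the hypotheses of that theorem, $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$ if only finitely many iterations are special.

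We have not addressed the question, raised in [9], of global convergence with Broyden's update when no special iterations are used.
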